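# Routing optimization with time windows under uncertainty: exact second-order cone formulations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the distributionally robust Traveling Salesman Problem with Time Windows (TSPTW) under the essential riskiness index. The travel times have known mean, known positive definite covariance matrix and unrestricted support. Zhang, Baldacci, Sim and Tang reformulate this problem as a mixed integer semidefinite program, and as a mixed integer second-order cone program when there are only deadlines. We show that second-order cones suffice with time windows as well. For rational data, any number of windows and any positive definite covariance matrix, an exact mixed integer second-order cone formulation can be constructed in polynomial time, without new integer variables. Linear constraints with rational coefficients do not suffice. This general construction encodes an algorithm and is of theoretical interest. When arcs that can share a route are uncorrelated, we also give an explicit exact formulation. It has $O(m^3+m|\mathcal A|)$ continuous variables and constraints per deadline, where $\mathcal A$ is the arc set and $m-1$ nodes have an earliest service time. Both formulations preserve the feasible routes and their indexes, but need not preserve the continuous relaxation.

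**Keywords** Vehicle routing problem · Time windows · Distributionally robust optimization · Second-order cone programming

**Mathematics Subject Classification** 90C15 · 90C11 · 90C22 · 90C25

## 1 Introduction

A vehicle that reaches a customer early must wait for the time window to open. The service starting time is therefore a maximum of overlapping sums of travel times, one for each place where the vehicle may have waited. Under uncertainty, this makes the TSPTW much harder to model than the TSP with Deadlines (TSPD), which involves a single sum.

Building on Jaillet et al. [7], Zhang et al. [18] introduce the essential riskiness index, which accommodates both waiting and correlation. Their Theorem 1 reformulates the TSPTW with known mean and covariance as a mixed integer semidefinite program whose matrix inequalities have order $|\mathcal A|+1$. Their Theorem 2 replaces these inequalities by second-order cones, but only for the TSPD. The difference matters. On a network with 12 nodes, they report four to eight minutes per semidefinite subproblem and no TSPTW instance solved within two days. Later routing work has developed Wasserstein ambiguity sets [19] and branch-price-and-cut algorithms for a generalized index [20].

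The underlying moment problem has also been studied in its own right. Natarajan and Teo [11] obtain smaller semidefinite programs, and Jiang et al. [8] obtain low-dimensional nonconvex ones. Ahipaşaoğlu et al. [2] reduce the problem to maximizing the trace of a matrix square root, plus a linear term, over a simplex. Recent extensions to quadratic pieces remain semidefinite or completely positive [16]. For waiting times in appointment systems, Mak et al. [9] derive second-order cone programs, but they use marginal moments only. Padmanabhan et al. [12] add partial correlation information and return to semidefinite programs.

There is a known obstacle to removing such constraints. A matrix inequality of order three or more has, in general, no second-order cone representation [4, 5]. Scheiderer [15] proves that representations exist for compact convex semialgebraic sets with sufficiently smooth, strictly positively curved boundary, but that result gives no polynomial size bound. To our knowledge, no exact polynomial-size second-order cone formulation was known for an arbitrary number of time windows, even for one fixed route with uncorrelated travel times.

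We make three contributions.

- Under the hypotheses of [18, Theorem 1], with rational data, we reduce the order of the matrix inequalities from $|\mathcal A|+1$ to two. The formulation is exact, has polynomial size and uses the same binary variables (Theorem 1). With rational coefficients, order one is impossible (Proposition 4).
- When arcs on a common route are uncorrelated, we give an explicit exact formulation that also has fewer variables than that of [18] on large complete networks (Theorem 2). The reason is that the inverse of the optimal dual matrix is always a graph Laplacian.
- We show that the explicit formulation remains exact when the variances are only upper bounds and the correlations are only known to be nonpositive (Corollary 1).

Several tools are borrowed. The value formula in Proposition 2 is essentially that of [2], and the projection argument follows Popescu [13]. Second-order cone models for the inverse of a combination of given rank-one matrices are familiar from optimal design [14]. Diagonal dominance after a change of basis is used by Ahmadi and Hall [3]. That square roots preserve Stieltjes matrices is classical [10]. The linear encoding of circuits goes back to Valiant [17], and layered flows for time windows appear in Agra et al. [1].

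Section 2 states the model and Sect. 3 analyzes one route. Section 4 presents the formulations, Sect. 5 gives an extension and Sect. 6 concludes. Proofs are in the appendix.

**Notation** A prime denotes transposition and a tilde marks a random quantity. We write $e_i$ for a unit vector, $\mathbf 1$ for the vector of ones, and $\|\cdot\|$ for the Euclidean or spectral norm. The notation $\tilde u\sim(0,C)$ means that $\tilde u$ has mean zero and covariance $C$. A rotated second-order cone constraint $\|f\|^2\le wt$ always includes $w,t\ge0$. For scalar $f$, it is a matrix inequality of order two.

## 2 A model for the distributionally robust TSPTW

We use the model of [18]. The network has nodes $\mathcal N=\{1,\dots,n\}$ and arcs $\mathcal A$. No arc enters node 1 or leaves node $n$. The arcs entering and leaving node $k$ form the sets $\delta^-(k)$ and $\delta^+(k)$. For $y\in\mathbb R^{\mathcal A}$, we write $y(\delta^\pm(k))$ for the sum of $y$ over these sets.

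Node $k$ has the time window $[\underline\tau_k,\overline\tau_k]$, where $\underline\tau_k\ge0$, $\underline\tau_1=0$ and $\overline\tau_1=\infty$. Let

$$\underline{\mathcal N}=\{k:\underline\tau_k>0\},\qquad \overline{\mathcal N}=\{l:\overline\tau_l<\infty\},\qquad m=|\underline{\mathcal N}|+1 .$$

A route is a Hamiltonian path from 1 to $n$. The set $\mathcal S$ consists of the pairs $(x,s)$ with the following properties. The vector $x\in\{0,1\}^{\mathcal A}$ selects one arc out of every node except $n$ and one arc into every node except 1. Moreover $s^1=0$, and for $k\ne1$ the vector $s^k$ is a unit flow from 1 to $k$ with $0\le s^k\le x$. By [18, Proposition 1], $(x,s)\in\mathcal S$ exactly when $x$ is a route and each $s^k$ is the incidence vector of its part from 1 to $k$.

For travel times $z$, the delay at $l\in\overline{\mathcal N}$ is

$$\xi_l(s,z)=\max_{k\in\underline{\mathcal N}\cup\{1\}}\left\{\underline\tau_k\,s^l(\delta^-(k))+z'(s^l-s^k)\right\}-\overline\tau_l. \tag{1}$$

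For $z\ge0$ this is the service starting time minus the deadline. As in [18], formula (1) is used for all $z\in\mathbb R^{\mathcal A}$.

Let $\mathbb F$ be the set of distributions on $\mathbb R^{\mathcal A}$ with mean $\mu$ and covariance $\Sigma\succ0$. Given arc costs $c$ and a budget $B$, the problem is

$$\begin{aligned}\min\ &\sum_{l\in\overline{\mathcal N}}\alpha_l\\ \text{s.t. }&\sup_{\mathbb P\in\mathbb F}\mathbb E_{\mathbb P}\left(\max\{\xi_l(s,\tilde z),-\alpha_l\}\right)\le0,\quad \forall l\in\overline{\mathcal N},\\ &c'x\le B,\quad (x,s)\in\mathcal S,\quad \alpha\ge0.\end{aligned} \tag{2}$$

We call the constraint indexed by $l$ the *risk constraint* of node $l$. The least $\alpha_l$ that satisfies it is the essential riskiness index of that node. Theorem 1 of [18] represents each risk constraint by $m+1$ matrix inequalities of order $|\mathcal A|+1$ in $\Theta(|\mathcal A|^2)$ variables.

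**Definition 1** A system of constraints in $(x,s,\alpha)$ and auxiliary continuous variables is an *exact formulation* if, for every $(x,s)\in\mathcal S$ and $\alpha\ge0$, it has a solution if and only if all risk constraints hold.

Substituting an exact formulation for the risk constraints changes neither the feasible triples $(x,s,\alpha)$ of Problem (2) nor its optimal solutions.

## 3 The worst-case expected delay on a route

Fix $(x,s)\in\mathcal S$ and $l\in\overline{\mathcal N}$. Put $\mathcal K=\underline{\mathcal N}\cup\{1,l\}$ and $r=|\mathcal K|-1$, so that $1\le r\le m$. Let $d_l=\overline\tau_l-\underline\tau_l$ if $l\in\underline{\mathcal N}$, and $d_l=\infty$ otherwise. For a scalar $\gamma$, define

$$b_l=-\gamma,\qquad b_k=\underline\tau_k\,s^l(\delta^-(k))+\mu'(s^l-s^k)-\overline\tau_l\quad(k\in\mathcal K\setminus\{l\}). \tag{3}$$

Let $C$ have the entries $s^{j\prime}\Sigma s^k$ for $j,k\in\mathcal K\setminus\{1\}$. With the convention $\tilde u_1=0$, let

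$$\psi(\gamma)=\sup_{\tilde u\sim(0,C)}\mathbb E\Big(\max_{k\in\mathcal K}\{b_k+\tilde u_k\}\Big). \tag{4}$$

**Proposition 1** *The matrix $C$ is positive definite. The function $\psi$ is nonincreasing and 1-Lipschitz, and $\psi(0)>0$. The risk constraint of node $l$ holds if and only if $\psi(\gamma)\le0$ for some $\gamma\le\min\{\alpha_l,d_l\}$.*

*Proof* See Appendix A.1. □

We will use (4) in two coordinate systems, so we state the next result for general slopes. Let $g_0,\dots,g_r\in\mathbb R^r$ be affinely independent, let $b\in\mathbb R^{r+1}$ and let $C\succ0$. Define

$$Z=\sup_{\tilde u\sim(0,C)}\mathbb E\big(\max_k\{b_k+g_k'\tilde u\}\big).$$

For $V\succ0$ and $v\in\mathbb R^r$, let

$$J(V,v)=\tfrac14\operatorname{tr}(CV)+\max_k\left\{b_k+(g_k-v)'V^{-1}(g_k-v)\right\}. \tag{5}$$

For a probability vector $p$, let $Q(p)$ be the covariance matrix of the vector that equals $g_k$ with probability $p_k$.

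**Proposition 2** *The function $J$ attains its minimum, which equals $Z$. At a minimizer $(V^*,v^*)$ there is a probability vector $p^*>0$ such that*

$$v^*=\sum_kp^*_kg_k,\qquad V^*CV^*=4Q(p^*). \tag{6}$$

*For all $V\succ0$ and all $v$,*

$$J(V,v)-Z\ge\tfrac14\operatorname{tr}\left(C(V-V^*)V^{-1}(V-V^*)\right). \tag{7}$$

*Moreover,*

$$Z=\max_p\left\{p'b+\operatorname{tr}\left((C^{1/2}Q(p)C^{1/2})^{1/2}\right)\right\}. \tag{8}$$

*Proof* See Appendix A.2. □

Thus we need not represent the whole semidefinite cone. It suffices to find a polyhedral subcone, generated by rank-one matrices, that contains $V^*$ or its inverse.

## 4 Routing optimization over second-order cones

### 4.1 Arbitrary covariance

Apply Proposition 2 to (4), with $g_1=0$ and $g_k=e_k$ for $k\in\mathcal K\setminus\{1\}$. Given vectors $h_1,\dots,h_{2r^2}\in\mathbb R^r$, consider the following system in $\gamma,v,w,f,t$:

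$$\begin{aligned}&\sum_jf_{kj}h_j=g_k-v,&&\forall k\in\mathcal K,\\ &f_{kj}^2\le w_jt_{kj},&&\forall k\in\mathcal K,\ \forall j,\\ &b_k+\sum_jt_{kj}+\tfrac14\sum_j(h_j'Ch_j)\,w_j\le0,&&\forall k\in\mathcal K,\\ &\gamma\le\min\{\alpha_l,d_l\}.\end{aligned} \tag{9}$$

**Proposition 3** *Suppose that the data are rational. Given a route and $l\in\overline{\mathcal N}$, one can compute in polynomial time integer vectors $h_1,\dots,h_{2r^2}$ with the following property. For every $\alpha_l\ge0$, System (9) is feasible if and only if the risk constraint of node $l$ holds.*

*Proof* See Appendix A.3. □

The algorithm computes $V^*$ only approximately. The approximation selects a polyhedral cone that contains $V^*$, and the continuous variables of (9) then reach $V^*$ exactly. The delicate case is a very large index, for which $V^*$ is nearly singular. The proof needs no upper bound on the index.

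Because the route is a binary vector, this algorithm can be embedded in the constraints.

**Theorem 1** *For rational data, any time windows and any $\Sigma\succ0$, an exact formulation of Problem (2) can be constructed in polynomial time. It consists of linear constraints and three-dimensional rotated second-order cone constraints, all with rational coefficients. Its only integer variables are the arc variables $x$.*

*Proof* See Appendix A.4. □

*Remark* Theorem 1 does not conflict with [4, 5], since it concerns binary $x$ and says nothing about fractional $x$. Its polynomial size bound is large, and we do not propose this formulation for computation.

The cones in Theorem 1 cannot be dropped. A mixed binary linear program with rational data has a rational optimal value whenever that value is finite, whereas the following holds.

**Proposition 4** *Problem (2) has an instance with integer data and three nodes whose optimal value is irrational.*

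*Proof* See Appendix A.5. □

### 4.2 Uncorrelated arcs along a route

We now give an explicit formulation under the following condition.

**Assumption 1** $\Sigma_{a\hat a}=0$ whenever $a\ne\hat a$ lie on a common route.

Arcs with a common tail or a common head may still be correlated. In particular, Assumption 1 holds when each arc time is a travel time plus the service time at its tail and all these times are independent. This is the probabilistic model of [18, Sect. 7].

The nodes of $\mathcal K$ cut a route into $r$ consecutive segments, followed by an irrelevant final part. The durations of the segments are uncorrelated, and (4) becomes a maximum of their partial sums. For $1\le i<j\le r+1$, put $h_{ij}=e_i-e_j\in\mathbb R^r$, where $e_{r+1}=0$. Consider the following system in $w,t,f^0,\dots,f^r$:

$$\begin{aligned}&\sum_{i<j}f^q_{ij}h_{ij}=\tfrac12\sigma_qe_q,&&q=1,\dots,r,\\ &\sum_{q=0}^r(f^q_{ij})^2\le w_{ij}t_{ij},&&1\le i<j\le r+1,\\ &\beta_k+\sum_{i\le k<j}(w_{ij}-2f^0_{ij})+\sum_{i<j}t_{ij}\le0,&&k=0,\dots,r.\end{aligned} \tag{10}$$

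All coefficients of (10) are absolute constants, and $\beta$ and $\sigma$ enter linearly.

**Proposition 5** *In Proposition 2, let $g_k=e_1+\dots+e_k$ (so $g_0=0$), $b=\beta$ and $C=\operatorname{diag}(\sigma_1^2,\dots,\sigma_r^2)$ with $\sigma>0$.*

i) *There are weights $w_{ij}\ge0$ such that $(V^*)^{-1}=\sum_{i<j}w_{ij}h_{ij}h_{ij}'$.*

ii) *If $Z\le0$, then System (10) is feasible.*

iii) *If System (10) is feasible, then $\mathbb E(\max_k\{\beta_k+g_k'\tilde u\})\le0$ whenever the components of $\tilde u$ are uncorrelated, have mean zero and satisfy $\operatorname{Var}(\tilde u_q)\le\sigma_q^2$.*

*Proof* See Appendix A.6. □

It remains to express $\beta$ and $\sigma$ through the route. We use continuous variables $y^i\in\mathbb R^{\mathcal A}$ for the $i$-th segment and $\pi_{ki}$ to indicate that it ends at $k$. Set $\pi_{10}=1$ and $\pi_{k0}=0$ for $k\ne1$. For $i=1,\dots,r$, impose

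$$\begin{aligned}&0\le y^i\le x,\\ &y^i(\delta^+(j))=y^i(\delta^-(j)),&&\forall j\in\mathcal N\setminus\mathcal K,\\ &y^i(\delta^+(k))=\pi_{k,i-1},\quad y^i(\delta^-(k))=\pi_{ki},&&\forall k\in\mathcal K.\end{aligned} \tag{11}$$

With further continuous variables $\theta_i,\gamma_i,\eta_i$, impose for $i=1,\dots,r$

$$\begin{aligned}&\sigma_i\ge\Big(\sum_{a\in\mathcal A}\Sigma_{aa}(y^i_a)^2\Big)^{1/2},\\ &\theta_i\ge0,\qquad\theta_i\ge\underline\tau_k\Big(\pi_{ki}-\sum_{j<i}\pi_{lj}\Big)\quad\forall k\in\underline{\mathcal N}\setminus\{l\},\\ &\gamma_i\ge0,\qquad\gamma_i^2\le\pi_{li}\eta_i,\qquad\sum_{j=1}^r\gamma_j\le\min\{\alpha_l,d_l\},\\ &\beta_0=\mu's^l-\overline\tau_l,\\ &\beta_i=\theta_i+\mu'\Big(s^l-\sum_{j=1}^iy^j\Big)-(1-\pi_{li})\overline\tau_l-\gamma_i.\end{aligned} \tag{12}$$

**Theorem 2** *Under Assumption 1, one copy of (10)–(12) for each $l\in\overline{\mathcal N}$ gives an exact formulation of Problem (2). Each copy has $O(m^3+m|\mathcal A|)$ continuous variables and constraints, of which $O(m^2)$ are second-order cones and the rest are linear.*

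*Proof* See Appendix A.7. □

*Remark* On a complete network with a window at every customer, this gives $O(n^3)$ variables per deadline. The formulation of [18] has $\Theta(n^4)$ variables and $\Theta(n)$ matrix inequalities of order $\Theta(n^2)$. The cone $\gamma_i^2\le\pi_{li}\eta_i$ only forces $\gamma_i=0$ when $\pi_{li}=0$. If $d_l<\infty$, it can be replaced by $\gamma_i\le d_l\pi_{li}$.

## 5 Extensions

The Laplacian structure also shows that negative correlations cannot increase the risk. Let $\mathbb F^-$ be the set of distributions with mean $\mu$ such that $\operatorname{Var}(\tilde z_a)\le\Sigma_{aa}$ for all $a$, and $\operatorname{Cov}(\tilde z_a,\tilde z_{\hat a})\le0$ whenever $a\ne\hat a$ lie on a common route.

**Corollary 1** *Under Assumption 1, the formulation of Theorem 2 remains exact when $\mathbb F$ is replaced by $\mathbb F^-$ in Problem (2).*

*Proof* See Appendix A.8. □

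## 6 Conclusions and future research

For rational data, the TSPTW with known mean and positive definite covariance belongs to the same class of formulations as the TSPD: exact mixed integer second-order cone programs of polynomial size in the original binary variables. When arcs along a route are uncorrelated, the formulation is explicit.

Two questions remain. We do not have a comparably simple formulation for general correlations. We have also not compared the continuous relaxation of (10)–(12) with the semidefinite relaxation, nor tested it numerically, so we make no claim about running times.

## A Proofs of analytical results

### A.1 Proof of Proposition 1

The vectors $s^k$, $k\in\mathcal K\setminus\{1\}$, describe strictly nested nonempty paths and are therefore linearly independent. Let $P$ have the rows $-s^{k\prime}$. Then $C=P\Sigma P'\succ0$.

If $\tilde z$ has a distribution in $\mathbb F$, then $\tilde u=P(\tilde z-\mu)\sim(0,C)$. Conversely, given $\tilde u\sim(0,C)$, set

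$$\tilde z=\mu+\Sigma P'C^{-1}\tilde u+\tilde\epsilon,$$

where $\tilde\epsilon$ is an independent centered normal vector with covariance $\Sigma-\Sigma P'C^{-1}P\Sigma\succeq0$. Then $\tilde z$ has a distribution in $\mathbb F$. Since $P\tilde\epsilon=0$ almost surely, we have $P(\tilde z-\mu)=\tilde u$.

If $l\in\underline{\mathcal N}$, the term $k=l$ in (1) contributes the constant $-d_l$. Hence, in all cases, taking $\gamma=\min\{\alpha_l,d_l\}$ gives

$$\max\{\xi_l(s,\tilde z),-\alpha_l\}=\max_{k\in\mathcal K}\{b_k+\tilde u_k\}-\tilde u_l .$$

The worst-case expectation is thus $\psi(\min\{\alpha_l,d_l\})$. Monotonicity and the Lipschitz bound follow directly from (4), and monotonicity gives the stated equivalence. Finally, for normal $\tilde u$ we have $\psi(0)\ge\mathbb E(\max\{0,b_1-\tilde u_l\})>0$. □

### A.2 Proof of Proposition 2

For every $u$ and $k$,

$$g_k'u\le v'u+(g_k-v)'V^{-1}(g_k-v)+\tfrac14u'Vu. \tag{13}$$

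Adding $b_k$, maximizing over $k$ and taking expectations yields $Z\le J(V,v)$.

On a sublevel set of $J$, both $\operatorname{tr}(CV)$ and all the numbers $(g_k-v)'V^{-1}(g_k-v)$ are bounded. So $V$ and $v$ are bounded, and so are the numbers $(g_k-g_0)'V^{-1}(g_k-g_0)$. The differences $g_k-g_0$ span $\mathbb R^r$, hence $V^{-1}$ is bounded. Therefore $J$ attains its minimum.

By the first-order condition for a maximum of smooth functions, there is a probability vector $p^*$, supported on the maximizing indexes in (5), such that

$$\sum_kp^*_k(g_k-v^*)=0,\qquad \tfrac14C=(V^*)^{-1}Q(p^*)(V^*)^{-1}.$$

This is (6). In particular $Q(p^*)$ has rank $r$, which forces all $r+1$ probabilities to be positive.

Let $\tilde u$ equal $2(V^*)^{-1}(g_k-v^*)$ with probability $p^*_k$. Then $\tilde u\sim(0,C)$ by (6). At the $k$-th value, (13) is an equality for index $k$. Hence

$$Z\ge p^{*\prime}b+\tfrac12\operatorname{tr}(CV^*)=J(V^*,v^*),$$

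and equality follows.

For any probability vector $p$, averaging the terms in (5) gives

$$J(V,v)\ge p'b+\tfrac14\operatorname{tr}(CV)+\operatorname{tr}(V^{-1}Q(p)). \tag{14}$$

Take $p=p^*$, substitute $Q(p^*)=V^*CV^*/4$ and subtract $Z$. This gives (7).

For (8), put $X=C^{1/2}VC^{1/2}$ and $Y=(C^{1/2}Q(p)C^{1/2})^{1/2}$. The right side of (14) equals

$$p'b+\operatorname{tr}Y+\left\|\tfrac12X^{1/2}-X^{-1/2}Y\right\|_F^2.$$

Taking $(V,v)=(V^*,v^*)$ shows that $Z\ge p'b+\operatorname{tr}Y$ for every $p$. For $p=p^*$ we have $Y=X/2$, and equality holds. □

### A.3 Proof of Proposition 3

*Step 1: what the vectors must satisfy.* Suppose (9) is feasible, for any choice of the $h_j$. Since $f_{kj}^2\le w_jt_{kj}$,

$$(g_k-v)'u=\sum_jf_{kj}h_j'u\le\sum_j\left(t_{kj}+\tfrac14w_j(h_j'u)^2\right).$$

Adding $b_k$, maximizing over $k$ and taking expectations gives $\psi(\gamma)\le0$. So the risk constraint holds by Proposition 1.

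For the converse we may assume that $\{\gamma:\psi(\gamma)\le0\}$ is nonempty. It is then an interval $[\gamma^*,\infty)$ with $\gamma^*>0$ and $\psi(\gamma^*)=0$. Let $(V^*,v^*)$ minimize $J$ at $\gamma^*$. Suppose that

$$V^*=\sum_jw_jh_jh_j'\quad\text{for some }w\ge0. \tag{15}$$

Put $\lambda_{kj}=h_j'(V^*)^{-1}(g_k-v^*)$, $f_{kj}=w_j\lambda_{kj}$ and $t_{kj}=w_j\lambda_{kj}^2$. Then

$$\sum_jf_{kj}h_j=g_k-v^*,\qquad\sum_jt_{kj}=(g_k-v^*)'(V^*)^{-1}(g_k-v^*).$$

Since $J(V^*,v^*)=0$, these values solve (9) with $\gamma=\gamma^*$ whenever $\gamma^*\le\min\{\alpha_l,d_l\}$. It therefore suffices to compute vectors satisfying (15).

For $r=1$, take $h_1=1$ and $h_2=0$. From now on let $r\ge2$, and put

$$R=\Big\lceil r+\operatorname{tr}C+\operatorname{tr}C^{-1}+\sum_{k\ne l}|b_k|\Big\rceil .$$

This integer has polynomial encoding length, and $R^{-1}I\preceq C\preceq RI$.

*Step 2: bounds that do not depend on $\gamma^*$.* List coordinate $l$ first and write

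$$V^*=\begin{bmatrix}\nu&\nu\chi'\\ \nu\chi&W\end{bmatrix},\qquad \nu>0.$$

We claim that

$$W-\nu\chi\chi'\succeq\frac1{4R^2}I,\qquad\|\chi\|\le2R. \tag{16}$$

Since $J(V^*,v^*)=0$, we have $(g_k-v^*)'(V^*)^{-1}(g_k-v^*)\le R$ for all $k\ne l$. Using $g_1=0$ and the triangle inequality, we get $((V^*)^{-1})_{kk}\le4R$ for $k\notin\{1,l\}$. The lower right block of $(V^*)^{-1}$ thus has trace at most $4R^2$. This block is the inverse of $W-\nu\chi\chi'$, which proves the first bound.

For the second bound, let $Q=Q(p^*)$ and $q=Qe_l$. The entries of $q$ are $Q_{ll}=p^*_l(1-p^*_l)$ and $-p^*_lp^*_k$ for $k\notin\{1,l\}$. Hence $\|q\|\le2Q_{ll}$. By (6) and the Cauchy–Schwarz inequality,

$$(V^*)^2\succeq\frac1RV^*CV^*=\frac4RQ\succeq\frac4{RQ_{ll}}qq'.$$

The matrix square root is monotone, so

$$V^*\succeq\frac{2qq'}{\|q\|\sqrt{RQ_{ll}}},\qquad\text{and hence}\qquad\nu\ge\sqrt{Q_{ll}/R}.$$

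On the other hand, (6) gives $\|V^*e_l\|^2\le R\,e_l'V^*CV^*e_l=4RQ_{ll}$. Therefore $\nu\|\chi\|\le\|V^*e_l\|\le2R\nu$, proving (16).

*Step 3: approximating $V^*$.* Let $\delta=2^{-15}R^{-10}$ and $\epsilon=\delta^2/(48R^2)$. We compute a rational $\hat V\succ0$ with $\|\hat V-V^*\|\le\delta$. Write $J_\gamma$ for (5) with $b_l=-\gamma$.

We use the ellipsoid method in the following standard form [6]. Suppose a convex body has a polynomial-time separation oracle and known inner and outer balls. Suppose a Lipschitz convex function on it has values and subgradients computable in polynomial time. Then a rational feasible point within $\epsilon$ of the minimum can be found in time polynomial in the encoding lengths and in $\log(1/\epsilon)$.

For rational $\gamma$, apply this to the convex function $J_\gamma$ on

$$\mathcal D=\{(V,v):(\epsilon/R)I\preceq V\preceq3RI,\ v\in[0,1]^r\}.$$

On $\mathcal D$ its Lipschitz constant has polynomial encoding length. By (6) and $Q(p)\preceq I$, an unrestricted minimizer has $v\in[0,1]^r$ and $\|V\|\le2\sqrt R$. Adding $(\epsilon/R)I$ to this $V$ gives a point of $\mathcal D$ and increases $J_\gamma$ by at most $\epsilon/4$. We can therefore compute, in polynomial time, a point of $\mathcal D$ whose value lies in $[\psi(\gamma),\psi(\gamma)+\epsilon]$.

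Let $\Gamma=R+R/\epsilon$. Since $b_1\ge-R$, including the term $u_l-\Gamma$ increases $\max_{k\ne l}\{b_k+u_k\}$ by at most

$$\max\{0,u_l-R/\epsilon\}\le\frac{\epsilon u_l^2}{4R}.$$

Consequently $\psi(\Gamma)\le\psi(\gamma^*)+\epsilon/4=\epsilon/4$.

Now bisect $[0,\Gamma]$. If the value computed at the midpoint exceeds $2\epsilon$, the midpoint becomes the lower endpoint. Otherwise it becomes the upper endpoint. The lower endpoint is always smaller than $\gamma^*$, and $\psi\le2\epsilon$ at the upper endpoint. Stop when the interval has length at most $\epsilon$. Its lower endpoint $\hat\gamma$ satisfies $\hat\gamma\le\gamma^*$ and $\psi(\hat\gamma)\le3\epsilon$.

The point $(\hat V,\hat v)\in\mathcal D$ computed at $\hat\gamma$ satisfies

$$J_{\gamma^*}(\hat V,\hat v)\le J_{\hat\gamma}(\hat V,\hat v)\le4\epsilon .$$

By (7), $C\succeq I/R$ and $\hat V\preceq3RI$, we obtain $\|\hat V-V^*\|_F^2\le48R^2\epsilon=\delta^2$. The procedure runs in polynomial time whether or not $\gamma^*$ exists.

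*Step 4: choosing the vectors.* Let $\hat X\succ0$ be a rational matrix of order $\rho\le R$. Compute its rational $LDL'$ factorization and rescale the columns by powers of two. This gives $\hat X=P\Delta P'$, where $\Delta$ is diagonal with entries in $[1,4)$. Let $\mathcal H(\hat X)$ consist of the $\rho^2$ vectors $Pe_i$ and $P(e_i\pm e_j)$, $i<j$, scaled to be integer.

We use the following fact.

> (∗) If $\hat X\succeq\lambda I$, $X$ is symmetric and $\|X-\hat X\|\le\lambda/(4R)$, then $X$ is a nonnegative combination of the matrices $hh'$, $h\in\mathcal H(\hat X)$.

Indeed, $PP'\succeq\hat X/4$ gives $\|P^{-1}\|^2\le4/\lambda$. So $P^{-1}X(P^{-1})'$ differs from $\Delta$ by at most $1/\rho$ in each entry. It is therefore diagonally dominant with nonnegative diagonal. Such a matrix is a nonnegative combination of the matrices $e_ie_i'$ and $(e_i\pm e_j)(e_i\pm e_j)'$, which proves (∗).

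Let $\hat W$ be the lower right block of $\hat V$. We take the following vectors, padded with a zero vector to a total of $2r^2$:

- the vectors in $\mathcal H(\hat V)$;
- the vectors $(0,h)$ with $h\in\mathcal H(\hat W)$;
- the vectors $(1,\pm2R^2e_k)$ for $k\in\mathcal K\setminus\{1,l\}$.

To verify (15), we distinguish two cases.

Suppose first that $\nu>2^{-8}R^{-7}$. We have $V^*=U'\operatorname{diag}(\nu,W-\nu\chi\chi')U$, where

$$U=\begin{bmatrix}1&\chi'\\0&I\end{bmatrix},\qquad\|U^{-1}\|\le1+\|\chi\|\le3R.$$

By (16), $V^*\succeq\lambda_0I$ with $\lambda_0=1/(2304R^9)$. Since $\delta\le\lambda_0/(8R)$, fact (∗) applies with $\hat X=\hat V$, $X=V^*$ and $\lambda=\lambda_0/2$. This gives (15).

Suppose next that $\nu\le2^{-8}R^{-7}$. Give the vector $(1,\pm2R^2e_k)$ the weight

$$\frac\nu2\left(\frac1{r-1}\pm\frac{\chi_k}{2R^2}\right),$$

which is nonnegative by (16) and $R\ge r$. Subtracting these weighted outer products from $V^*$ cancels its first row and column. The remaining block is

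$$X=W-\frac{4R^4\nu}{r-1}I .$$

We have $\|X-\hat W\|\le\delta+1/(64R^3)\le1/(32R^3)$. Also $\hat W\succeq I/(8R^2)$ by (16). So (∗) applies with $\hat X=\hat W$ and $\lambda=1/(8R^2)$, and (15) holds again. □

### A.4 Proof of Theorem 1

Fix the instance and a node $l\in\overline{\mathcal N}$. Let $D$ be a common denominator of the entries of $\Sigma$. Given a route $x$, Proposition 3 computes in polynomial time the integer vectors $h_j$, and hence also the integers $D\,h_j'Ch_j$.

By the standard simulation of algorithms by circuits, we can construct in polynomial time a circuit of AND and NOT gates that maps each route $x$ to the binary digits of these integers. A signed integer is written as the difference of two nonnegative integers, and all outputs are padded to a common polynomial length.

Introduce a continuous variable for each gate. For a NOT gate with input $\zeta_1$ and output $\zeta$, impose $\zeta=1-\zeta_1$. For an AND gate with inputs $\zeta_1,\zeta_2$, impose

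$$\zeta\ge0,\qquad\zeta\le\zeta_1,\qquad\zeta\le\zeta_2,\qquad\zeta\ge\zeta_1+\zeta_2-1.$$

When $x$ is binary, induction over the gates shows that these constraints have exactly one solution, namely the values computed by the circuit.

In (9), each $b_k$ is affine in $(s,\gamma)$. Expand the entries of $h_j$ and the numbers $D\,h_j'Ch_j$ in binary. Apart from the rotated cones already present, the only nonlinear terms are then products $\zeta f$ of an output digit and a continuous variable. Replace each such product by a new variable $\phi$, and impose

$$\phi^2\le\zeta\,\omega,\qquad(f-\phi)^2\le(1-\zeta)\,\omega$$

with another new variable $\omega$. For $\zeta\in\{0,1\}$, these constraints can be satisfied by some $\omega$ if and only if $\phi=\zeta f$.

For every $(x,s)\in\mathcal S$, the resulting system is equivalent to (9) with the vectors of Proposition 3. Taking one system for each $l$ proves the theorem. □

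### A.5 Proof of Proposition 4

Take the path $1\to2\to3$ with zero costs and budget. Let $\underline{\mathcal N}=\{2\}$, $\overline{\mathcal N}=\{3\}$, $\underline\tau_2=1$, $\overline\tau_3=3$, and

$$\mu=\begin{bmatrix}1\\1\end{bmatrix},\qquad\Sigma=\begin{bmatrix}2&-1\\-1&1\end{bmatrix}.$$

The invertible change of variables $\tilde u=(\tilde z_{12}+\tilde z_{23}-2,\ \tilde z_{23}-1)$ gives $\tilde u\sim(0,I)$. The risk constraint becomes

$$\sup\mathbb E\big(\max\{-\alpha,\tilde u_1-1,\tilde u_2-1\}\big)\le0.$$

The objective in (8) is concave in $p$ and symmetric in the last two probabilities, so we may take $p=(1-2q,q,q)$. The eigenvalues of $Q(p)$ are then $q$ and $q(1-2q)$. The constraint reads

$$-\alpha(1-2q)-2q+\sqrt q+\sqrt{q(1-2q)}\le0\qquad\forall q\in[0,1/2].$$

It always holds at $q=1/2$. Substituting $w=q/(1-2q)$ shows that the optimal value is

$$\alpha^*=\max_{w\ge0}\left\{-2w+\sqrt{w(1+2w)}+\sqrt w\right\}.$$

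The maximum is attained at some $w>0$. With $t=\sqrt{1+2w}$, stationarity gives $\sqrt w=(2t-1)(t+1)/(4t)$. Squaring and substituting back yields

$$4t^3-8t^2+3t-1=0,\qquad\alpha^*=\frac{(2t-1)(t+1)^2}{8t^2}=\frac{14t^2-3t-1}{16t^2}.$$

None of $\pm1,\pm\frac12,\pm\frac14$ is a root of the cubic, so it is irreducible over $\mathbb Q$. If $\alpha^*$ were rational, $t$ would be a root of the nonzero rational polynomial $(14-16\alpha^*)t^2-3t-1$, a contradiction. □

### A.6 Proof of Proposition 5

i) Write $p=p^*$, $Q=Q(p^*)$ and $T=(V^*)^{-1}$. Let $\phi_0=-e_1$ and $\phi_k=e_k-e_{k+1}$ for $k=1,\dots,r$. Then $\phi_k'(g_j-v^*)$ equals $1-p_k$ if $j=k$, and $-p_k$ otherwise. Hence $Q\phi_k=p_k(g_k-v^*)$. Since $\sum_k\phi_k=0$ and $\sum_kg_k\phi_k'=I$, it follows that

$$L:=Q^{-1}=\sum_{k=0}^r\frac{\phi_k\phi_k'}{p_k}.$$

So $L$ has nonpositive off-diagonal entries, and $L\mathbf 1=e_1/p_0+e_r/p_r\ge0$.

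By (6), $T$ solves $4TQT=C$. The unique positive definite solution of this equation is

$$T=\tfrac12C^{1/2}\left(C^{-1/2}LC^{-1/2}\right)^{1/2}C^{1/2}.$$

For $X\succ0$, we have $X^{1/2}=\frac2\pi\int_0^\infty X(X+\lambda^2I)^{-1}d\lambda$. This gives $T=\frac1\pi\int_0^\infty T_\lambda\,d\lambda$, where

$$T_\lambda=C-\lambda^2C(L+\lambda^2C)^{-1}C=C(L+\lambda^2C)^{-1}L .$$

Because $C$ is diagonal, $L+\lambda^2C$ is positive definite with nonpositive off-diagonal entries. Such a matrix, called a Stieltjes matrix, has an entrywise nonnegative inverse. The first expression for $T_\lambda$ therefore shows that its off-diagonal entries are nonpositive. The second shows that $T_\lambda\mathbf 1\ge0$. Both properties pass to $T$. We may thus take $w_{ij}=-T_{ij}$ for $i<j\le r$ and $w_{i,r+1}=(T\mathbf 1)_i$.

ii) With these weights, put

$$\lambda^0_{ij}=h_{ij}'v^*,\qquad\lambda^q_{ij}=\tfrac12\sigma_qh_{ij}'V^*e_q\quad(q\ge1),$$

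and set $f^q_{ij}=w_{ij}\lambda^q_{ij}$ and $t_{ij}=w_{ij}\sum_{q=0}^r(\lambda^q_{ij})^2$. The first constraints of (10) hold because $TV^*=I$, and the cone constraints hold with equality.

The number $g_k'h_{ij}$ is one if $i\le k<j$ and zero otherwise. Hence

$$\sum_{i\le k<j}(w_{ij}-2f^0_{ij})=g_k'Tg_k-2g_k'Tv^*,\qquad\sum_{i<j}t_{ij}=v^{*\prime}Tv^*+\tfrac14\operatorname{tr}(CV^*).$$

The left side of each remaining constraint is therefore at most $J(V^*,v^*)=Z\le0$.

iii) Take a solution of (10) and define

$$\tilde F_{ij}=f^0_{ij}+\sum_{q=1}^rf^q_{ij}\,\tilde u_q/\sigma_q .$$

Then $\tilde u=2\sum_{i<j}(\tilde F_{ij}-f^0_{ij})h_{ij}$, and $\mathbb E(\tilde F_{ij}^2)\le\sum_{q=0}^r(f^q_{ij})^2\le w_{ij}t_{ij}$. If $w_{ij}=0$, then $\tilde F_{ij}=0$, and we read $\tilde F_{ij}^2/w_{ij}$ as zero.

Using $2\tilde F_{ij}\le w_{ij}+\tilde F_{ij}^2/w_{ij}$, we obtain for every $k$

$$\beta_k+g_k'\tilde u\le\beta_k+\sum_{i\le k<j}(w_{ij}-2f^0_{ij})+\sum_{i<j}\frac{\tilde F_{ij}^2}{w_{ij}}\le\sum_{i<j}\Big(\frac{\tilde F_{ij}^2}{w_{ij}}-t_{ij}\Big).$$

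The last expression does not depend on $k$ and has nonpositive expectation. □

### A.7 Proof of Theorem 2

Fix $(x,s)\in\mathcal S$ and $l$. Let $1=k_0,k_1,\dots,k_r$ be the nodes of $\mathcal K$ in the order of the route.

We first show that (11) has exactly one solution. Suppose that $\pi_{\cdot,i-1}$ is the indicator of $k_{i-1}$, as it is for $i=1$. The flow $y^i$ uses only arcs of the route. It leaves $k_{i-1}$ with value one, leaves no other node of $\mathcal K$, and is conserved outside $\mathcal K$. Hence $y^i=s^{k_i}-s^{k_{i-1}}$, and $\pi_{\cdot i}$ is the indicator of $k_i$. These values do satisfy (11).

In (4), use the increments $\tilde u_{k_i}-\tilde u_{k_{i-1}}$ as new coordinates. This linear change is invertible. The slopes become $e_1+\dots+e_i$. By Assumption 1, the covariance becomes diagonal, with entries

$$\bar\sigma_i^2=\sum_a\Sigma_{aa}(y^i_a)^2>0.$$

Thus $\psi(\gamma)$ is the value $Z$ of Proposition 5 for the standard deviations $\bar\sigma_i$ and the intercepts $b_{k_0},\dots,b_{k_r}$.

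Now consider (12), and let $k_{i^*}=l$. The constraints force $\gamma_i=0$ for $i\ne i^*$. They allow $\gamma=\gamma_{i^*}$ to be any number with $0\le\gamma\le\min\{\alpha_l,d_l\}$. The least admissible value of $\theta_i$ is $\underline\tau_{k_i}$ for $i<i^*$ and zero for $i\ge i^*$. Comparing with (3), every solution of (12) satisfies

$$\sigma_i\ge\bar\sigma_i\quad(1\le i\le r),\qquad\beta_i\ge b_{k_i}\quad(0\le i\le r).$$

For each admissible $\gamma$, there is a solution with equality throughout.

If (10)–(12) is feasible, then Proposition 5(iii) gives $\psi(\gamma)\le0$, and the risk constraint holds by Proposition 1. Conversely, suppose the risk constraint holds. Proposition 1 gives $\gamma\le\min\{\alpha_l,d_l\}$ with $\psi(\gamma)\le0$, and necessarily $\gamma>0$. Choose the solution of (12) with equality throughout. Then Proposition 5(ii) supplies a solution of (10).

Finally, (10) has $O(r^3)$ variables, $O(r^2)$ linear constraints and $r(r+1)/2$ cones. Systems (11) and (12) add $O(r|\mathcal A|+r^2)$ variables and linear constraints, and $2r$ cones. Since $r\le m$, the size bound follows. □

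### A.8 Proof of Corollary 1

Since $\mathbb F\subseteq\mathbb F^-$, it suffices to show that no distribution in $\mathbb F^-$ has expectation above $\psi(\gamma)$. Use the segment coordinates of Appendix A.7, in which $C$ is diagonal. Under any distribution in $\mathbb F^-$, these coordinates have mean zero and a covariance matrix $\hat C$ with $\hat C\le C$ entrywise.

By Proposition 5(i), $(V^*)^{-1}$ is a Stieltjes matrix, so $V^*$ is entrywise nonnegative. Hence $\operatorname{tr}(\hat CV^*)\le\operatorname{tr}(CV^*)$. Inequality (13), applied with $(V^*,v^*)$, now bounds the expectation by $J(V^*,v^*)=\psi(\gamma)$. □

## References

1. Agra, A., Christiansen, M., Figueiredo, R., Hvattum, L.M., Poss, M., Requejo, C.: Layered formulation for the robust vehicle routing problem with time windows. In: Lecture Notes in Computer Science, pp. 249–260. Springer (2012)
2. Ahipaşaoğlu, S.D., Li, X., Natarajan, K.: A convex optimization approach for computing correlated choice probabilities with many alternatives. IEEE Trans. Autom. Control **64**(1), 190–205 (2019)
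3. Ahmadi, A.A., Hall, G.: Sum of squares basis pursuit with linear and second order cone programming. Contemp. Math. **685**, 27–53 (2017)
4. Averkov, G.: Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. SIAM J. Appl. Algebra Geom. **3**(1), 128–151 (2019)
5. Fawzi, H.: On representing the positive semidefinite cone using the second-order cone. Math. Program. **175**, 109–118 (2019)
6. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
7. Jaillet, P., Qi, J., Sim, M.: Routing optimization under uncertainty. Oper. Res. **64**(1), 186–200 (2016)
8. Jiang, S., Cheng, J., Pan, K., Shen, Z.-J.M.: Optimized dimensionality reduction for moment-based distributionally robust optimization. arXiv:2305.03996 (2023)
9. Mak, H.-Y., Rong, Y., Zhang, J.: Appointment scheduling with limited distributional information. Manag. Sci. **61**(2), 316–334 (2015)
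10. Micchelli, C.A., Willoughby, R.A.: On functions which preserve the class of Stieltjes matrices. Linear Algebra Appl. **23**, 141–156 (1979)
11. Natarajan, K., Teo, C.-P.: On reduced semidefinite programs for second order moment bounds with applications. Math. Program. **161**, 487–518 (2017)
12. Padmanabhan, D., Natarajan, K., Murthy, K.: Exploiting partial correlations in distributionally robust optimization. Math. Program. **186**, 209–255 (2021)
13. Popescu, I.: Robust mean-covariance solutions for stochastic optimization. Oper. Res. **55**(1), 98–112 (2007)
14. Sagnol, G.: Computing optimal designs of multiresponse experiments reduces to second-order cone programming. J. Stat. Plan. Inference **141**(5), 1684–1708 (2011)
15. Scheiderer, C.: Smooth hyperbolicity cones are second-order cone representable. Preprint (2025)
16. Unluturk, B., Padmanabhan, D., Natarajan, K.: On completely positive and semidefinite programs for moment bounds on maximum of random quadratics. arXiv:2610.19684 (2026)
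17. Valiant, L.G.: Reducibility by algebraic projections. Enseign. Math. **28**, 253–268 (1982)
18. Zhang, Y., Baldacci, R., Sim, M., Tang, J.: Routing optimization with time windows under uncertainty. Math. Program. **175**, 263–305 (2019)
19. Zhang, Y., Zhang, Z., Lim, A., Sim, M.: Robust data-driven vehicle routing with time windows. Oper. Res. **69**(2), 469–485 (2021)
20. Zhang, Z., Zhang, Y., Baldacci, R.: Generalized riskiness index in vehicle routing under uncertain travel times: formulations, properties, and exact solution framework. Transp. Sci. (2024). https://doi.org/10.1287/trsc.2023.0345
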